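# Does Gradient Ascent on SoftNDCG Really Sort?

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftRank trains a ranker by gradient ascent on SoftNDCG, a smooth substitute for Normalized Discounted Cumulative Gain (NDCG). He and Liu showed that the two measures are close when all scores are separated by a margin and the smoothing is small. This compares values, but does not tell us where the ascent goes. Two questions remain: a) at a fixed level of smoothing, does training itself bring SoftNDCG and NDCG together? b) which ranking does training produce?

In this report, we answer both questions for untruncated NDCG when every document has its own trainable score. We first show that SoftNDCG has no local maximum. We then prove that, from almost every initialization, the gap between the two measures is at most $t^{-1+o(1)}$ after $t$ steps. Finally, we analyze the limiting ranking. It is ideal when the positive gains are distinct. Documents of equal gain, however, can pair up and hold better documents down forever, even leaving the list in reverse order. The critical ratio between gain levels for this effect is $2.4968\ldots$. Thus, with gains $2^l-1$, three relevance grades are safe and four are not.

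## I. Introduction

Because NDCG is piecewise constant in the document scores, many ranking algorithms optimize a smooth surrogate. SoftRank [1] uses SoftNDCG, which is computed from independent pairwise contests between documents. ApproxNDCG [2] applies the discount to a smoothed rank. He and Liu [3] proposed to judge such methods by their *directness*, the distance between the surrogate and the measure. They bounded this distance for SoftRank under the assumption that all score differences are large relative to the smoothing parameter.

However, the scores are produced by a local search on a non-convex function. It is therefore unclear a) whether training ever reaches a region where the surrogate is direct, and b) whether the documents are correctly ordered there. To our knowledge, neither question has been studied even for one query with freely adjustable scores. In that setting no failure can be blamed on the features or on the sample.

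The closest results concern other objectives. Qiu et al. [4] prove that their algorithms find approximate stationary points of NDCG surrogates. Ustimenko and Prokhorenkova [5] obtain global convergence by changing the smoothing and adding Langevin noise. Both works allow parametric models, but neither identifies the ranking reached by plain gradient ascent. With free scores, Mei et al. [6] prove global convergence for the softmax choice of a single item. General saddle-avoidance theorems [7] concern convergent iterates, whereas our iterates diverge. As Josz and Li [8] emphasize, a function with no bad local optimum can still trap an algorithm at infinity.

We show that the answer to a) is yes for almost every initialization, with no margin assumption and no annealing. The answer to b) depends on repeated gains. Without them, SoftRank sorts every list from almost every initialization. With them, it can fail on an open set of initializations, and for the usual exponential gains we list all such failures. We also show that exact Gaussian smoothing never fails, while ApproxNDCG can reverse a list of distinct gains. Directness under a margin cannot distinguish these three surrogates.

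Sections II and III fix the framework and compute the gradient. Section IV rules out local maxima. Sections V and VI answer a) and b), and Section VII treats the two other surrogates.

## II. General Framework of Training with Free Scores

A query has $n\ge3$ documents, with scores $s\in\mathbb R^n$ and gains $g_j\ge0$, not all zero. Sorting by decreasing score, with ties broken arbitrarily, gives ranks $r_j\in\{0,\dots,n-1\}$. We absorb the normalization into the gains¹ and write NDCG as
$$G(s)=\sum_j g_jD(r_j).$$
Put $d_r=d(r)=D(r)-D(r+1)$. We assume
$$d_0>d_1>\dots>d_{n-2}>0. \tag{1}$$
This holds for the *standard discount* $D(r)=1/\log_2(2+r)$, and for reciprocal and geometric discounts.

The *gain list* $\gamma=(\gamma_0,\dots,\gamma_{n-1})$ records the gains in rank order. It has an *inversion at $r$* if $\gamma_r<\gamma_{r+1}$, and it is *ideal* if it has no inversion. A *run* is a maximal set of consecutive documents of equal gain.

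Writing $\mathcal G$ for SoftNDCG, the training process is
$$s^{t+1}=s^t+\eta\nabla\mathcal G(s^t).$$
Throughout, $0<\eta\le\eta_0$ for a sufficiently small $\eta_0=\eta_0(n,g,D)$. The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $n,g,D$. "Almost every" refers to Lebesgue measure.

¹ Both measures are linear in the normalized gains. Random labels are therefore covered by taking $g_j$ to be the expected normalized gain.

## III. The Formulation of SoftNDCG and Its Gradient

SoftRank gives each score Gaussian noise of variance $\sigma_s^2$. Rescaling the scores and the step size, we may take $2\sigma_s^2=1$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$\pi_{ij}=\Phi(s_i-s_j),\qquad \phi_{ij}=\phi(s_i-s_j).$$
Let every pair of documents play an independent match, in which $i$ beats $j$ with probability $\pi_{ij}$. The number $R_j$ of defeats of $j$ has exactly the rank distribution defined by the recursion in [1, 3]. Hence
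$$\mathcal G(s)=\sum_j g_j\,\mathbb E D(R_j).$$

Let $R_i^{j}$ count the defeats of $i$ with its match against $j$ omitted, and define $R_i^{jk}$ likewise. Set
$$a_{ij}=g_i\,\mathbb E d(R_i^{j}),\qquad c_{ij}=a_{ij}-a_{ji}.$$
With one variable for each pair, $\mathcal G$ is a multi-affine polynomial in the match probabilities, and $\partial\mathcal G/\partial\pi_{ij}=c_{ij}$. Since $c_{ij}=-c_{ji}$, for every set $A$ of documents we have
$$\partial_i\mathcal G=\sum_{j\ne i}\phi_{ij}c_{ij},\qquad \sum_{i\in A}\partial_i\mathcal G=\sum_{i\in A,\ j\notin A}\phi_{ij}c_{ij}. \tag{2}$$
In particular, training preserves $\sum_j s_j$. Coupling $R_i^j$ with $R_j^i$ gives
$$|c_{ij}|\le C\sum_{k\ne i,j}|\pi_{ki}-\pi_{kj}|\qquad\text{if } g_i=g_j. \tag{3}$$
The function $\mathcal G$ and each of its derivatives are bounded. We also use the Gaussian estimates
$$\phi(u+v)=\phi(u)e^{-uv-v^2/2}\le C\phi(u)\phi(v),\qquad \Phi(-u)\le \frac{C\phi(u)}{1+u}\qquad(u,v\ge0). \tag{4}$$

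## IV. Does SoftNDCG Have Local Maxima?

Stationarity alone says little about the ranking. By (2), the equation $\nabla\mathcal G(s)=0$ is the balance equation for $g$ in a Markov chain with positive rates $\phi_{ij}\mathbb E d(R_i^j)$. So *every* score vector is stationary for some positive gains. The following identity shows that no stationary point is a local maximum.

**Theorem 1.** *For every $s$,*
$$\Delta\mathcal G(s)+2\langle s,\nabla\mathcal G(s)\rangle=Q(s):=\sum_{i,j,k\ \mathrm{distinct}}g_j\,\phi_{ij}\phi_{kj}\,\mathbb E\big[d(R_j^{ik})-d(R_j^{ik}+1)\big]>0,$$
*where $\Delta$ is the Laplacian. Consequently, the Hessian has a positive eigenvalue at every stationary point.*

*Proof:* Let $\mathcal L=\Delta+2\langle s,\nabla\rangle$. With $x=s_i-s_j$,
$$\mathcal L\pi_{ij}=2\phi'(x)+2x\phi(x)=0.$$
Fix $j$, and regard $P=\mathbb E D(R_j)$ as a multi-affine function of $(\pi_{ij})_{i\ne j}$. The chain rule leaves only the mixed terms:
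$$\mathcal LP=\sum_{i\ne k}\frac{\partial^2P}{\partial\pi_{ij}\partial\pi_{kj}}\langle\nabla\pi_{ij},\nabla\pi_{kj}\rangle .$$
The inner product equals $\phi_{ij}\phi_{kj}$. The mixed derivative equals $\mathbb E[d(R_j^{ik})-d(R_j^{ik}+1)]$, which is positive by (1). Multiply by $g_j$ and sum. ■

Assumption (1) also gives
$$\phi_{ij}\phi_{kj}\le CQ\qquad\text{if } g_j>0 \text{ and } i,j,k \text{ are distinct}. \tag{5}$$
Thus, when $Q$ is small, no document of positive gain has two close neighbors.

## V. Directness Produced by Training

Define
$$V=\sum_{i<j:\ g_i\ne g_j}\phi_{ij},\qquad W=V+Q.$$
A small $V$ means that documents of different gains are far apart.

**Theorem 2.** *For almost every $s^0$, we have $W(s^t)\to0$, the gain list is eventually constant, and for all large $t$*
$$0\le G(s^t)-\mathcal G(s^t)\le t^{-1+o(1)}.$$
*The exponent $-1$ cannot be replaced by a smaller one.*

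The proof needs two lemmas. The first bounds the approximation error without assuming a margin.

**Lemma 1.**

1. $W\le C(Q+|\nabla\mathcal G|)$.
2. *For every $\theta>0$ there is $w>0$ such that $W(s)\le w$ implies $|\mathcal G(s)-G(s)|\le\theta W(s)$.*
3. $\|\nabla^2\mathcal G\|^2\le CW$.

*Proof:* Index the documents by rank. Let $y$ be the smallest score distance between documents of different gains, with $y=\infty$ if all gains agree. Then $\phi(y)\le V\le C\phi(y)$.

1) We may assume $y<\infty$. The distance $y$ is attained by a consecutive pair $r,r+1$. If one of them, say $z$, has gain zero, then by (2)
$$|\partial_z\mathcal G|=\sum_{j\ne z}\phi_{zj}a_{jz}\ge\phi(y)/C,$$
and we are done.

Suppose both gains are positive. Let $\beta$ be the larger of $\phi_{r-1,r}$ and $\phi_{r+1,r+2}$, omitting an undefined term. By (5), $\phi(y)\beta\le CQ$. By (4), every pair $i\le r<j$ other than $(r,r+1)$ has $\phi_{ij}\le C\phi(y)\beta$. Also, $R_r^{r+1}$ and $R_{r+1}^r$ both equal $r$ except with probability $O(\beta)$. Therefore (2) gives
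$$\sum_{i\le r}\partial_i\mathcal G=\phi(y)(\gamma_r-\gamma_{r+1})d_r+O(Q),$$
which proves the first claim.

2) Suppose that all matches between different runs follow the score order, and that no run of positive gain contains a cyclic triangle. Then the defeat counts in each run of positive gain are a permutation of its ranks, so $\sum_jg_jD(R_j)=G(s)$.

A match between different runs goes against the score order with probability at most $\Phi(-y)\le CV/(1+y)$. A triple of positive gain, with successive score gaps $u,v$, is cyclic with probability at most
$$\Phi(-u-v)+\Phi(-u)\Phi(-v)\le\frac{C\phi(u)\phi(v)}{1+u+v}\le\frac{CQ}{1+u+v}.$$
As $W\to0$, both $y$ and, by (5), all these sums $u+v$ tend to infinity. A union bound proves the second claim.

3) The Hessian terms involving two different matches have total norm at most $2Q$. Hence
$$\|\nabla^2\mathcal G\|\le 2Q+2\sum_{i<j}|\phi'(s_i-s_j)|\,|c_{ij}|.$$
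Since $Q$ is bounded, it suffices to bound the square of each summand by $CW$. Put $x=|s_i-s_j|$. If $g_i\ne g_j$, use $\phi'(x)^2\le C\phi(x)\le CV$. If $g_i=g_j=0$, then $c_{ij}=0$.

If $g_i=g_j>0$, use (3) and put $m_k=\max(\phi_{ki},\phi_{kj})$. When $s_k$ lies outside the interval between $s_i$ and $s_j$, we have $|\pi_{ki}-\pi_{kj}|\le xm_k$. When it lies inside, we have $x^2\phi(x)\le C\phi(x/2)\le Cm_k$. In both cases
$$\phi'(x)^2|\pi_{ki}-\pi_{kj}|^2\le C\phi(x)m_k\le CQ,$$
by (5). ■

The second lemma uses Theorem 1 to show that staying where $Q$ is large expands volume too quickly. Deducing almost-everywhere behavior from a positive weighted divergence is an idea of Rantzer [9]. Here the weight is $e^{|s|^2}$.

Choose $\eta_0$ so that $\eta\|\nabla^2\mathcal G\|\le1/2$ everywhere. Each step then increases $\mathcal G$ by at least $\frac\eta2|\nabla\mathcal G|^2$, so $\mathcal G(s^t)$ increases to a limit $\mathcal G_\infty$. Write
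$$\varepsilon_t=\mathcal G_\infty-\mathcal G(s^t),\qquad \ell_t=\eta\sum_{u<t}|\nabla\mathcal G(s^u)|,\qquad \Lambda_t=1+\ell_t+\ln t.$$
By the Cauchy–Schwarz inequality,
$$\ell_b-\ell_a\le\sqrt{2\eta(b-a)\varepsilon_a}\qquad(a\le b). \tag{6}$$
Thus $\ell_t\le C\sqrt t$ uniformly in $s^0$, and $\ell_t=o(\sqrt t)$ for each $s^0$.

**Lemma 2.** *For almost every $s^0$ there is $K<\infty$ such that $\sum_{u<t}W(s^u)\le K\Lambda_t^2$ for all $t\ge1$.*

*Proof:* The training map is injective and has positive Jacobian determinant. Let $H=\nabla^2\mathcal G(s^u)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\ln\det(I+\eta H)\ge\eta\operatorname{tr}H-n\eta^2\|H\|^2.$$
By Theorem 1,
$$\eta\operatorname{tr}H=\eta Q(s^u)-2\eta\langle s^u,\nabla\mathcal G(s^u)\rangle\ge\eta Q(s^u)-|s^{u+1}|^2+|s^u|^2.$$
By parts 1 and 3 of Lemma 1, after decreasing $\eta_0$ we have $n\eta^2\|H\|^2\le\frac\eta2(Q+|\nabla\mathcal G|)$. Let $J_t(s^0)$ be the Jacobian determinant of $s^0\mapsto s^t$. Summing over $u<t$ gives
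$$\frac\eta2\sum_{u<t}Q(s^u)\le\ln J_t+|s^t|^2+\frac{\ell_t}2. \tag{7}$$

After $t$ steps, the image of a unit ball $B$ lies in a ball of radius $C\sqrt t$. By change of variables, $\int_BJ_t\le Ct^{n/2}$. Since $n\ge3$, the function $\sum_tt^{-n}J_t$ is integrable on $B$. Hence $\sup_tt^{-n}J_t<\infty$ almost everywhere. Insert this and $|s^t|\le|s^0|+\ell_t$ into (7), and apply part 1 of Lemma 1. ■

We can now prove **Theorem 2**.

*Proof:* Fix $s^0$ as in Lemma 2. For each large $t$ there is $u\in[t/2,t)$ with
$$W(s^u)\le 3K\Lambda_t^2/t=o(1).$$
By part 2 of Lemma 1, $|\mathcal G(s^u)-G(s^u)|=o(\Lambda_t^2/t)$. The function $G$ takes finitely many values and $\mathcal G(s^u)\to\mathcal G_\infty$. So $G(s^u)=\mathcal G_\infty$ for large $t$, and
$$\varepsilon_t\le\varepsilon_u=o(\Lambda_t^2/t).$$
By (6), $\ell_{2t}-\ell_t=o(\Lambda_t)$. Since $\Lambda_t\to\infty$, this gives $\Lambda_{2t}\le(1+o(1))\Lambda_t$. Therefore
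$$\Lambda_t=t^{o(1)},\qquad \varepsilon_t\le t^{-1+o(1)}.$$

Suppose $W(s^t)\ge\delta>0$ for infinitely many $t$. By (6), the scores move by $o(1)$ during the next $\lfloor\sqrt t\rfloor$ steps. Since $W$ is Lipschitz, $\sum_{u<2t}W(s^u)\ge\delta\sqrt t/3$ for large such $t$. This contradicts Lemma 2, so $W(s^t)\to0$.

Now the distance between any two documents of different gains tends to infinity, while the steps are bounded. Their relative order is therefore eventually fixed. So are the gain list and the set of documents in each run. Hence $G(s^t)=\mathcal G_\infty$ eventually, and the gap equals $\varepsilon_t$.

Finally, suppose $\varepsilon_t\le t^{-1-\alpha}$ eventually for some $\alpha>0$. Summing (6) over dyadic intervals shows that the scores stay bounded. This is impossible, because $Q$ is continuous and positive and $Q(s^t)\to0$. ■

Theorem 2 says that SoftRank becomes direct at any fixed $\sigma_s$. Neither "almost every" nor assumption (1) can simply be dropped. For three documents of gain 1,
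$$\mathcal G=G-(d_0-d_1)\Pr(\text{the three matches form a cycle}).$$
Under (1), the start $s^0=0$ is stationary and has a nonzero gap. For NDCG truncated at two positions, $d_0<d_1$. Then $\mathcal G>G$ everywhere, and ascent can only widen the gap.

## VI. Analysis of the Final Ranking

To the boundary between ranks $r$ and $r+1$ we attach an upper and a lower weight. Each has a *plain* and an *averaged* value:
$$U_r=d_r\ \text{ or }\ \frac{d_{r-1}+d_r}2,\qquad L_r=d_r\ \text{ or }\ \frac{d_r+d_{r+1}}2.$$
By (1), $U_r\ge L_r$, with equality only when both are plain.

A *layout* of a gain list divides it into consecutive blocks. Each block is a single document of positive gain or a pair of documents of equal positive gain. Documents of gain zero, if any, must form one additional block at the end.

**Theorem 3.**

(a) *For almost every $s^0$, every inversion $r$ of the final gain list satisfies*
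$$\gamma_rU_r\ge\gamma_{r+1}L_r.$$
*Here $U_r$ is averaged if $r\ge1$ and $\gamma_{r-1}=\gamma_r$, and $L_r$ is averaged if $r+2<n$ and $\gamma_{r+2}=\gamma_{r+1}$. Otherwise they are plain.*

(b) *Suppose a gain list has a layout in which every boundary between blocks satisfies*
$$\gamma_rU_r>\gamma_{r+1}L_r,$$
*where a weight is averaged exactly when the block on its side is a pair. Then a nonempty open set of initializations keeps this gain list forever.*

We first prove (a).

*Proof:* Take $s^0$ as in Theorem 2, and let the final list have an inversion at $r$. The set $A$ of documents with rank at most $r$ is eventually fixed. Its score distance $y$ from the other documents tends to infinity. Since the total score is constant, $\sum_{i\in A}s_i^t\to\infty$. By (2),
$$f:=\sum_{i\in A,\ j\notin A}\phi_{ij}c_{ij}>0$$
at infinitely many times. Pass to a subsequence of these times on which the ordering is fixed and all score gaps converge in $[0,\infty]$. Index the documents by rank.

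For $i\le r<j$, equation (4) gives
$$\frac{\phi_{ij}}{\phi(y)}\le\exp\big(-y[(s_i-s_r)+(s_{r+1}-s_j)]\big).$$
Call $(i,j)$ *active* if $s_i-s_r\to0$ and $s_{r+1}-s_j\to0$. The other pairs contribute $o(1)$ to $f/\phi(y)$. The pair $(r,r+1)$ is active and has weight 1. Since $V\to0$, every active pair has $g_i=\gamma_r$ and $g_j=\gamma_{r+1}$.

We claim that $\lim a_{ij}\le\gamma_rU_r$ for each active pair. This is trivial if $\gamma_r=0$. Otherwise there are two cases.

1) If $r=0$ or $s_{r-1}-s_r\to\infty$, then $i=r$ and $R_i^j\to r$ in probability. So $a_{ij}\to\gamma_rd_r$.

2) If $s_{r-1}-s_r$ stays bounded, then $\gamma_{r-1}=\gamma_r$, so $U_r$ is averaged. By (5), all other documents move infinitely far from $r-1$ and $r$. Thus $i\in\{r-1,r\}$, and the limiting law of $R_i^j$ is supported on $\{r-1,r\}$. Its mass at $r$ is at least $1/2$. For $i=r$ this follows from $s_{r-1}\ge s_r$, and for $i=r-1$ it follows from $s_{r-1}-s_r\to0$. The claim follows from (1).

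The same argument applies below the boundary. Either $R_j^i\to r$ in probability, or $\gamma_{r+2}=\gamma_{r+1}$ and the limiting law is supported on $\{r,r+1\}$ with mass at least $1/2$ at $r$. Hence $\lim a_{ji}\ge\gamma_{r+1}L_r$.

If $\gamma_rU_r<\gamma_{r+1}L_r$, every active $c_{ij}$ has a negative limit. Then $\limsup f/\phi(y)<0$, a contradiction. ■

We then prove (b) by constructing an invariant set.

*Proof:* Index the documents according to the given list. For $i<j$, regard $p_{ij}=\pi_{ji}$ as an independent variable, so that $\partial\mathcal G/\partial p_{ij}=-c_{ij}$. Matches inside the zero-gain block do not affect $\mathcal G$. If all $p_{ij}$ between blocks vanish, then $\mathcal G$ equals the NDCG $G_\gamma$ of the list, whatever the probabilities inside pairs.

Set these remaining probabilities to $1/2$. For $i<j$ in neighboring blocks that meet at $r$, we get $c_{ij}=\gamma_rU_r-\gamma_{r+1}L_r>0$. By continuity there are $c>0$ and $x_0\in(0,1]$ with the following property for all large $Y$. Every such $c_{ij}$ is at least $c$, provided the probabilities inside pairs lie in $[\Phi(-x_0),\Phi(x_0)]$ and those between blocks are at most $\Phi(-Y)$.

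Let $\mathcal R$ be the set of scores for which paired documents differ by at most $x_0$, and each block lies at least $Y$ above the next. Let $y\ge Y$ be the smallest gap between blocks. Increase the probabilities between blocks linearly from zero to their actual values. Neighboring blocks decrease $\mathcal G$ by at least $c\Phi(-y)$, and the other blocks change it by $O(\Phi(-2y))$. So, for large $Y$,
$$\tfrac c2\Phi(-y)\le G_\gamma-\mathcal G\le C\Phi(-y)\qquad\text{on }\mathcal R. \tag{8}$$
By (2)–(4), $|\nabla\mathcal G|\le C\phi(Y)$ on $\mathcal R$. We may therefore assume that one step changes each score difference by at most $x_0/2$.

Define
$$\mathcal R'=\{s\in\mathcal R:\ G_\gamma-\mathcal G(s)<\tfrac c2\Phi(-Y-1)\}.$$
By (8), this set has nonempty interior, and $y>Y+1$ on it. After one step from $\mathcal R'$, the gaps between blocks are still at least $Y$, and $\mathcal G$ has not decreased. It remains to show that pairs stay together.

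Let $i,i'$ be a pair with $x=s_i-s_{i'}\ge0$. If $x\le x_0/2$, the bound on the step suffices. Suppose $x_0/2<x\le x_0$, and let $z\ge Y$ be the distance from the pair to the nearest other document. By (2),
$$\partial_i\mathcal G-\partial_{i'}\mathcal G=2\phi(x)c_{ii'}+\sum_{k\ne i,i'}\big(\phi_{ik}c_{ik}-\phi_{i'k}c_{i'k}\big).$$
For large $Y$ we bound the terms as follows.

1) If $k$ is in the next block, then $c_{i'k}\ge c$ and $\phi_{ik}\le e^{-Yx_0/2}\phi_{i'k}$. Its term is at most $-\frac c2\phi_{i'k}$.

2) If $k$ is in the previous block, then $c_{ik}\le-c$ and $\phi_{i'k}\le e^{-Yx_0/2}\phi_{ik}$. Its term is at most $-\frac c2\phi_{ik}$.

3) All other $k$ contribute $O(\phi(z+Y))$. By (3) and (4), $|c_{ii'}|\le C\Phi(-z)\le C\phi(z)/Y$.

In total,
$$\partial_i\mathcal G-\partial_{i'}\mathcal G\le\big(-\tfrac c2+C/Y\big)\phi(z)<0.$$
So $x$ decreases, by at most $x_0/2$. Hence $\mathcal R'$ is invariant. ■

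The two parts match except in two cases, which we leave undecided: equality in (a), and a run of length exactly three with an inversion at both ends. Indeed, take any other list that satisfies (a). Its zero gains come last. Divide each positive run into pairs and at most one single document. When the run has length at least two, do this so that each end bordering an inversion holds a pair. This layout satisfies (b).

**Corollary 1.** *If the positive gains are distinct, training reaches and keeps an ideal ranking from almost every initialization.*

*Proof:* By Theorem 3(a), an inversion has $\gamma_r>0$. Both weights are then plain, so $\gamma_r\ge\gamma_{r+1}$, a contradiction. ■

For the standard discount, let
$$\rho=\frac{d_0+d_1}{d_1+d_2}=\frac1{2(\log_32-\log_52)}=2.4968\ldots$$

**Corollary 2.** *Take the standard discount.*

1. *Suppose different positive gains differ by a factor of at least 2. For almost every initialization, the final list is ideal or has the form*
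$$a,\ a,\ b,\ b,\ \gamma_4,\ \gamma_5,\dots\qquad\text{with } 2\le b/a\le\rho\ \text{ and }\ b\ge\gamma_4\ge\gamma_5\ge\cdots.$$
*Conversely, every such list with $b/a<\rho$ is the final list on a nonempty open set of initializations.*
2. *Suppose each of the gains $\sqrt2,\sqrt3,\dots,\sqrt{m+1}$ occurs twice, where $n=2m$. On a nonempty open set of initializations, the documents stay in increasing order of gain forever.*

*Proof:* The function $|D'(x)|=\ln2/\big((x+2)\ln^2(x+2)\big)$ is log-convex. So is $d_r=\int_0^1|D'(r+x)|\,dx$, and hence $d_r/d_{r+1}$ is nonincreasing. Numerically,
$$(d_0,d_1,d_2)\approx(0.36907,\ 0.13093,\ 0.06932).$$

1) By Theorem 3(a), an inversion needs $\gamma_r>0$ and $U_r/L_r\ge2$. For $r=0$ this ratio is below $1.48$. For $r\ge2$ it is at most $d_1/d_2<1.89$. For $r=1$ it is below $1.91$, unless both weights are averaged, in which case it equals $\rho$. This gives the stated form.

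For the converse, divide each positive run into pairs from the top, leaving at most one single document at its end. The boundary $r=1$ satisfies Theorem 3(b) because $b/a<\rho$. At every other boundary, either $\gamma_r>\gamma_{r+1}$, or the gains are equal and $U_r>L_r$.

2) Use the layout consisting of the $m$ pairs. Since $|D'(x)|/|D'(x+1)|>(x+3)/(x+2)$, at the boundary $r=2k+1$ we have
$$\frac{U_r}{L_r}\ge\frac{d_r}{d_{r+1}}>1+\frac1{2k+4}>\sqrt{\frac{k+3}{k+2}}=\frac{\gamma_{r+1}}{\gamma_r}.$$
Theorem 3(b) applies. ■

Corollary 2 settles the usual gain functions completely.

- With the gain $2^l$ used in [3], binary labels already give a trap. Two irrelevant documents can stay above two relevant ones, with NDCG about $0.833$.
- With the gain $2^l-1$, labels in $\{0,1,2\}$ are sorted from almost every initialization. The label order $2,2,3,3$ is a trap, because $7/3<\rho$.
- With the gain $3^l-1$, every list is sorted from almost every initialization, for any number of grades.

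## VII. Analysis of Two Neighboring Surrogates

SoftNDCG approximates the exact Gaussian smoothing of NDCG. In turn, the analysis in [3] approximates it by the discount of the mean rank. These two surrogates are
$$\mathcal G^{\rm exact}(s)=\mathbb E\,G(s+Z),\qquad \mathcal G^{\rm mean}(s)=\sum_jg_jD\Big(\sum_{i\ne j}F(s_i-s_j)\Big),$$
where $Z\sim\mathcal N(0,\frac12I)$ and $F=\Phi$. Taking $F$ to be the logistic function gives ApproxNDCG [2]. Both have bounded Hessians, and both approach $G$ as the smallest score gap grows.

**Theorem 4.** *For a sufficiently small constant step size, the following hold.*

1. *Gradient ascent on $\mathcal G^{\rm exact}$ reaches and keeps an ideal ranking from every initialization, for all gains.*
2. *Take the standard discount and either choice of $F$. If $\gamma_r|D'(r)|$ is strictly decreasing in $r$, gradient ascent on $\mathcal G^{\rm mean}$ keeps the list $\gamma$ forever on a nonempty open set of initializations. This includes the reversed list $\gamma=(2,3,\dots,n+1)$.*

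*Proof:* 1) Condition on all perturbed scores except that of $i$. As $i$ passes $j$, the value of $G$ jumps by $(g_i-g_j)d_N$, where $N$ counts the other documents above them. Differentiating as in [5, Theorem 3] gives (2) for $\mathcal G^{\rm exact}$, with
$$c_{ij}=(g_i-g_j)m_{ij},\qquad m_{ij}=m_{ji}=\mathbb E[d_N\mid s_i+Z_i=s_j+Z_j]\in[d_{n-2},d_0].$$
Consequently
$$\langle g,\nabla\mathcal G^{\rm exact}\rangle=\sum_{i<j}(g_i-g_j)^2\phi_{ij}m_{ij}\ge V/C.$$
The gradient tends to zero along the ascent. So $V\to0$, and the runs are eventually fixed. At an inversion, every active pair in the proof of Theorem 3(a) would have $c_{ij}\le(\gamma_r-\gamma_{r+1})d_{n-2}<0$. This gives the same contradiction as there.

2) Index the documents according to $\gamma$, and put $p_{ij}=F(s_j-s_i)$ for $i<j$. At $p=0$ the surrogate equals $G_\gamma$, and
$$\frac{\partial\mathcal G^{\rm mean}}{\partial p_{ij}}=\gamma_j|D'(j)|-\gamma_i|D'(i)|<0.$$
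Let $y=\min_r(s_r-s_{r+1})$. For some $c>0$ and large $Y$, the region $y\ge Y$ therefore satisfies
$$cF(-y)\le G_\gamma-\mathcal G^{\rm mean}\le CF(-y).$$
For large $Y$, one step from this region changes each gap by at most 1. The subset on which $G_\gamma-\mathcal G^{\rm mean}<cF(-Y-1)$ is then nonempty, open and invariant. For $\gamma_r=r+2$, the sequence $\gamma_r|D'(r)|=\ln2/\ln^2(r+2)$ is strictly decreasing. ■

Theorems 3 and 4 show that three surrogates which are all direct under a margin train differently. Exact smoothing always sorts. Treating the matches as independent creates traps, but only for repeated gains. Replacing the rank distribution by its mean creates traps even for distinct gains. These conclusions are asymptotic and concern free scores. They do not bound the time needed to sort, and they do not cover rankers whose documents share parameters.
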